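# Partial annealing of biased patterns: screening and self-organized coexistence in associative neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial annealing weights the patterns of a Hopfield network by a power $Z^n$ of its partition function, and negative $n$ has been proposed as a remedy for biased patterns. We ask how much bias survives in equilibrium when it belongs to the *a priori* law of the patterns. For $P\sim\alpha N$ binary patterns, at every load and positive temperature, we prove that $|n|=o(\sqrt N)$ only screens the bias, leaving a superextensive free energy. The decisive scale is $n=-\nu\sqrt P$. There the residual bias is $\lambda_*/\sqrt P$, where $\lambda_*$ solves a scalar variational problem built on a quenched free energy (in general defined along subsequences). It never falls below the strength $\lambda_c>0$ at which a spurious ferromagnetic state appears. When that transition is of first order, the bias locks exactly at $\lambda_c$ for all $\nu$ above a finite $\nu_c$. For $T\ge1+\sqrt\alpha$ the solution is explicit, and locking occurs if and only if $T<1+\sqrt{3\alpha}$. For $T<1$ and small load, locking occurs, and the probability of recalling a pattern, defined as a Bogoliubov quasi-average, equals $(1-\nu_c/\nu)_+$. Replica symmetry is not assumed.

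**Keywords:** partial annealing, neural networks, biased patterns, phase coexistence, large deviations

## 1. Introduction

The performance of an associative memory depends on the statistics of what it stores. In the Hopfield network [1], patterns with a common bias generate a ferromagnetic coupling that overwhelms the individual memories. The classical cure changes the learning rule, subtracting the bias by hand [2,3].

*Partial annealing* [4,5] offers an adaptive alternative. The patterns become slow variables with their own inverse temperature $\beta'=n\beta$, and their law is reweighted by $Z^n$. Dotsenko, Franz and Mézard [5] argued that $n<0$ pushes the patterns apart. Albanese, Alessandrelli, Barra, Franz and Ricci-Tersenghi [6] recovered the replica symmetric theory by interpolation. They also observed numerically that negative $n$ restores retrieval from a strongly biased pattern set.

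In that experiment the bias is an initial condition, and nothing in the slow dynamics sustains it: at $n=0$ the entries are simply randomized. It is therefore natural to put the bias in the *a priori* law, where it competes with the annealing. How negative must $n$ then be, and how much bias remains?

Rigorous work on negative $n$ has concerned centred disorder. In the Sherrington–Kirkpatrick model without field, a fixed $n<0$ leaves the free energy unchanged [7–9]. The corresponding deviations have speed at least $N^2$ in spherical models [10], and this is expected for Ising spins [11]. The quenched Hopfield free energy is now known to exist [12] and has been identified [13]. Negative replicas also describe ensembles of Boltzmann machines [14]. To our knowledge, a biased pattern law has not been treated under partial annealing.

We find that the answer lies at the scale $|n|\asymp\sqrt P$, and that annealing there removes only the supercritical part of the bias. At small load and $T<1$, the network settles on the first-order boundary between the memories and the spurious state, for a whole half-line of $|n|/\sqrt P$. This is an equilibrium counterpart of the self-organized bistability of driven systems [15].

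Section 2 introduces the model. Section 3 determines the residual bias and derives a lever rule. Section 4 treats the ergodic and retrieval regions. The main probabilistic estimate and the quenched computations are in the appendices.

## 2. Generalities

Let $\xi\in\{-1,1\}^{N\times P}$ have columns $\xi^\mu$, with $P/N\to\alpha\in(0,\infty)$, and let $\beta=1/T>0$. For $\sigma\in\Omega=\{-1,1\}^N$, the Mattis magnetizations, the activity and the partition function are
$$m_\mu=\frac{\xi^\mu\cdot\sigma}{N},\qquad M(\sigma)=\frac1N\sum_i\sigma_i,\qquad Z=\sum_{\sigma}e^{\beta N|m|^2/2}.$$
The Boltzmann–Gibbs measure is $\omega$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The empirical biases are
$$b_\mu=\frac1N\sum_i\xi_i^\mu,\qquad \mathbf b=(b_\mu)_{\mu\le P},\qquad \hat b=\frac1P\sum_\mu b_\mu,$$
so that $\sqrt P\,\hat b\le|\mathbf b|$.

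Under the *a priori* law $\mathbb P_b$ the entries are independent with mean $b=\tanh h$, where $h>0$. We reserve $\mathbb P,\mathbb E$ for $b=0$. The partially annealed law is
$$\mathbb Q(\xi)\propto\mathbb P_b(\xi)\,Z^n\propto\mathbb P(\xi)\,e^{hNP\hat b}Z^n .$$

**Standard tools.** Besides the Gibbs variational principle, we use two facts.

- **(T1)** [20] If an $N\times P$ matrix $W$ has independent centred entries with sub-Gaussian constant $\kappa$, then $\mathbb E\|W\|^4\le C\kappa^4N^2$. The set $\mathcal K=\{\|\xi\|\le C_0\sqrt N\}$ has $\mathbb P(\mathcal K^c)\le e^{-N}$ for a suitable $C_0$.
- **(T2)** [21] A convex $L$-Lipschitz function on $[-1,1]^d$, evaluated at independent fair signs, deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2/L^2}$.

If $f$ is convex on real matrices and $|\nabla f(\xi)|\le C(\sqrt N+\|\xi\|)$, applying (T2) to its convex Lipschitz extension from $\mathcal K$ gives
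$$\mathbb P\big(\xi\in\mathcal K,\ |f-\mathbb Ef|>t\big)\le Ce^{-ct^2/N}.\tag{1}$$

**The quenched input.** Let $A=\lim N^{-1}\mathbb E\log Z$ be the pressure of the unbiased model [12,13]. For an attainable activity $M$, put $\Omega_M=\{\sigma:M(\sigma)=M\}$ and
$$x=\frac{\sigma-M\mathbf 1}{\sqrt N},\qquad z=\xi^{\mathsf T}x,\qquad Z_M=\sum_{\sigma\in\Omega_M}e^{\beta|z|^2/2},\qquad g_N(M)=\frac1N\mathbb E\log Z_M .$$
Let $s(M)$ be the entropy of a spin with mean $M$.

**Lemma 1.** *Every sequence of sizes has a subsequence along which $g_N$ converges uniformly to a continuous even function $g$ on $[-1,1]$. Any such limit satisfies $g(0)=A$, $g(1)=0$ and $s(M)\le g(M)\le A-M^2/2$. Moreover,*
$$g_N(M)\le N^{-1}\mathbb E\log\big(Z\,\omega(\Omega_M)\big)+o(1).\tag{2}$$

The proof is in Appendix B. **All statements involving $g$ refer to an arbitrary subsequence of this kind.** Define
$$\Phi(\lambda)=\max_{|M|\le1}\Big[g(M)+\frac\beta2\lambda^2M^2\Big],\qquad \lambda_c^2=\inf_{M\ne0}\frac{2\,(A-g(M))}{\beta M^2}\in[T,2TA].\tag{3}$$
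For $\lambda\ge0$ we have $\Phi(\lambda)=A$ exactly when $\lambda\le\lambda_c$. Thus $\lambda_c$ is the threshold of ferromagnetic order.

Since $\Phi$ is convex in $\lambda^2$ and increases beyond $\lambda_c$, it is strictly convex on $[\lambda_c,\infty)$. Also $\Phi\ge\beta\lambda^2/2$. Hence, for $\nu>0$, there is a unique
$$\lambda_*(\nu)=\operatorname*{argmin}_{\lambda\ge0}\big[\Phi(\lambda)-h\lambda/\nu\big],$$
and it decreases to $\lambda_c$ as $\nu\to\infty$.

Let $M_c$ be the largest maximizer in (3) at $\lambda_c$. The transition is of *first order* when $M_c>0$. The right derivative of $\Phi$ at $\lambda_c$ is $\beta\lambda_cM_c^2$, so
$$\lambda_*(\nu)=\lambda_c\iff\nu\ge\nu_c:=\frac{h}{\beta\lambda_cM_c^2}\in(0,\infty].\tag{4}$$

## 3. The residual bias

### 3.1 Screening

**Theorem 2.** *Let $n\le0$ with $|n|=o(\sqrt N)$, and let $\bar b$ solve $\bar b=\tanh(h-\beta|n|\bar b)$. Then $P\bar b^2\to\infty$ and, in $\mathbb Q$-probability,*
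$$\hat b/\bar b\to1,\qquad \frac{\log Z}{\beta NP\bar b^2/2}\to1 .$$
*In particular, $\omega(|m|\le L)\to0$ for every fixed $L$.*

*Proof.* Since $0<\bar b\le b$, the equation gives $\bar b\ge c/(1+|n|)$, whence $P\bar b^2\to\infty$. Set
$$U=\Big(\log Z-\frac\beta2NP\hat b^2\Big)+\frac\beta2NP(\hat b-\bar b)^2 .$$
The first bracket is nonnegative, as the term $\sigma=\mathbf 1$ of $Z$ shows. By the equation for $\bar b$, we have $d\mathbb Q/d\mathbb P_{\bar b}\propto e^{-|n|U}$, and therefore $\mathbb E_{\mathbb Q}U\le\mathbb E_{\bar b}U$. Now
$$\log Z\le N\log2+\frac\beta2\Big(\bar b\sqrt{NP}+\|\xi-\bar b\mathbf 1\mathbf 1^{\mathsf T}\|\Big)^2 .$$
By (T1), $\mathbb E_{\bar b}U\le CN(1+\sqrt P\,\bar b)=o(NP\bar b^2)$, which gives both limits. Finally, $\omega(|m|\le L)\le e^{CN}/Z$. ∎

A state recalling a single pattern has $|m|=O(1)$. No fixed $n$ therefore restores such states in equilibrium.

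### 3.2 The scale $n=-\nu\sqrt P$

From now on $n=-\nu\sqrt P$, with $\nu>0$ fixed. For a uniformly bounded observable $O(\sigma,\xi)$, put
$$Z_O=\sum_\sigma e^{\beta N|m|^2/2+NO},\qquad I_N(O)=\frac1{nN}\log\mathbb E\big[e^{hNP\hat b}Z_O^n\big].$$
In particular, $\mathbb E_bZ^n=(\cosh h)^{-NP}e^{nNI_N(0)}$.

**Theorem 3.** *For all $\alpha,\beta,h,\nu>0$, we have $I_N(0)\to\Phi(\lambda_*)-h\lambda_*/\nu$ and, in $\mathbb Q$-probability,*
$$\sqrt P\,\hat b\to\lambda_*,\qquad\sum_\mu(b_\mu-\hat b)^2\to0,\qquad\frac1N\log Z\to\Phi(\lambda_*).$$
*Moreover, $N^{-1}\log\omega(|M(\sigma)-M_0|\le\varepsilon)\to0$ for every $\varepsilon>0$ and every maximizer $M_0$ in (3) at $\lambda_*$.*

**Remark 1.** For independent entries with the same small mean, $\sum_\mu(b_\mu-\hat b)^2$ would tend to $\alpha$. Annealing thus suppresses the differences between the biases of the patterns, while their common value stays positive.

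The difficulty is that the density of $\mathbb Q$ relative to $\mathbb P$ can be as large as $e^{CN^{3/2}}$, which (1) cannot control. The following estimate, proved in Appendix A, holds at speed $N^2$. Let $Z_M^\tau$ be the part of $Z_M$ with $\max_\mu|z_\mu|\ge\tau\sqrt N$.

**Proposition 4.** *Let $M=M_N$ be attainable activities, $\tau\ge0$ and $a\in\mathbb R$. Assume that $\mathbb P(\log Z^\tau_M\ge N(a-\varepsilon))\to1$ for every $\varepsilon>0$. Given $L\ge0$, set*
$$V_\mu(\sigma)=L|M(\sigma)-M|+\frac\beta2\big(\tau-|m_\mu-Mb_\mu|\big)_+^2 .$$
*For every $\varepsilon>0$ there are $c>0$ and deterministic nonempty index sets $B$ such that, for large $N$, with $\mathbb P$-probability at least $1-e^{-cN^2}$,*
$$\frac1{|B|}\sum_{\mu\in B}\frac1N\log\sum_{\sigma\in\Omega}e^{\beta N|m|^2/2-NV_\mu}\ \ge\ a+\frac\beta2M^2|\mathbf b|^2-\varepsilon .\tag{5}$$

*Proof of Theorem 3.* For later use we allow a perturbation $O=\phi(M(\sigma))$, with $\phi$ even and Lipschitz. Let $\Phi_\phi$ be defined by (3) with $g+\phi$ in place of $g$.

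**Lower bound.** For any $O$, put $Y=N^{-1}\log Z_O-h\sqrt P\,\hat b/\nu$, so that $e^{hNP\hat b}Z_O^n=e^{nNY}$. The configuration $\sigma=\mathbf 1$ gives
$$Y\ge\beta|\mathbf b|^2/2-h|\mathbf b|/\nu-C\ge-C'.$$
As $|n|N=o(N^2)$, events of probability $e^{-cN^2}$ contribute at most $e^{-cN^2/2}$ to $\mathbb Ee^{nNY}$. Consequently, if for each $\varepsilon$ the bound $\log Z_O\ge N(\Xi(|\mathbf b|)-\varepsilon)$ holds outside such an event, then
$$\liminf I_N(O)\ge\inf_{\lambda\ge0}\big[\Xi(\lambda)-h\lambda/\nu\big].\tag{6}$$

By (1), Proposition 4 applies with $\tau=0$ and $a=g(\lim M_N)$. Take $L$ to be the Lipschitz constant of $\phi$, and use a fine finite grid of activities in $[0,1]$, always rounding upwards. This shows that $\Xi=\Phi_\phi$ is admissible for $O=\phi(M)$.

**Upper bound.** Fix $\lambda\ge0$. We construct, at low entropic cost, patterns whose row and column means are nearly equal to $\lambda/\sqrt P$. Draw $\xi$ from $\mathbb P$, let $r_i$ be its row means, and set
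$$D_{i\mu}=\frac\lambda{\sqrt P}+\hat b-r_i-b_\mu,\qquad p=N^{-1/4}.$$
If some $|D_{i\mu}|>p$, set $D=0$ instead. This has probability at most $e^{-c\sqrt N}$ and is negligible below. Obtain $\xi'$ by replacing each entry, independently with probability $p$, by a fresh sign of mean $D_{i\mu}/p$.

With $D=0$ this procedure preserves $\mathbb P$. A sign of mean $t$ has relative entropy at most $t^2$ with respect to a fair sign. Hence the law of $\xi'$ has relative entropy at most $\mathbb E|D|^2/p=O(N^{5/4})=o(|n|N)$ with respect to $\mathbb P$. Also $\sqrt P\,\mathbb E\hat b(\xi')\to\lambda$. The Gibbs variational principle gives, for any $O$,
$$I_N(O)\le N^{-1}\mathbb E\log Z_O(\xi')-h\lambda/\nu+o(1).\tag{7}$$

Given $\xi$, the matrix $\xi'-(1-p)\xi-D$ has independent centred entries. Their sub-Gaussian constant is $O((\log N)^{-1/2})$, because each entry changes with probability at most $p$. By (T1),
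$$\mathbb E\|\xi'-(\xi+D)\|^2=o(N),\qquad \xi+D=\Pi\xi\Pi'+\frac{\lambda}{\sqrt P}\mathbf 1\mathbf 1^{\mathsf T},\tag{8}$$
where $\Pi,\Pi'$ project out the constant vectors. For $\sigma\in\Omega_M$,
$$N^{-1}|(\xi+D)^{\mathsf T}\sigma|^2=|\Pi'z|^2+N\lambda^2M^2\le|z|^2+N\lambda^2M^2.\tag{9}$$
Summing over the $N+1$ activities and using (1), we get $\mathbb E\log Z_{\phi(M)}(\xi')\le N\Phi_\phi(\lambda)+o(N)$. Together with (6) and (7), this proves
$$I_N(\phi(M))\to I(\phi):=\min_{\lambda\ge0}\big[\Phi_\phi(\lambda)-h\lambda/\nu\big].\tag{10}$$

**Concentration.** Take $\phi=0$. By (10), $\mathbb Q(Y>I(0)+\varepsilon)\to0$, and the exceptional events of Proposition 4 have vanishing $\mathbb Q$-probability. Write
$$Y-I(0)=\Big[\frac{\log Z}N-\Phi(|\mathbf b|)\Big]+\Big[\Phi(|\mathbf b|)-\frac h\nu|\mathbf b|-I(0)\Big]+\frac h\nu\Big[|\mathbf b|-\sqrt P\,\hat b\Big].$$
Outside those events the first bracket is at least $-\varepsilon$, and the other two are always nonnegative. All three therefore tend to zero. Since $\sum_\mu(b_\mu-\hat b)^2=|\mathbf b|^2-P\hat b^2$, the three limits follow.

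Finally, (5) with $M_N\to M_0$, $L=1$ and $\tau=0$ gives $\omega(e^{-N|M(\sigma)-M_0|})=e^{-o(N)}$, which implies the last claim. ∎

### 3.3 A lever rule

If $\nu\ge\nu_c$, Theorem 3 says that the phases $M=0$ and $M=\pm M_c$ have the same free energy. To measure their weights we use a source that vanishes after the thermodynamic limit, in the manner of Bogoliubov.

Let $\langle\cdot\rangle_t$ be the average over neurons and annealed patterns when $Z$ is replaced by $Z_{tO}$. Since $\partial_tI_N(tO)=\langle O\rangle_t$, the *quasi-average* of $O$ is
$$[O]:=\lim_{t\downarrow0}\lim_{N\to\infty}\frac1t\int_0^t\langle O\rangle_{t'}\,dt'=\lim_{t\downarrow0}\lim_{N\to\infty}\frac{I_N(tO)-I_N(0)}t .$$

**Corollary 5.** *One always has $[M^2]=h/(\beta\nu\lambda_*)$. If $\nu\ge\nu_c$ and the only maximizers in (3) at $\lambda_c$ are $0$ and $\pm M_c$, then for every even Lipschitz $\phi$,*
$$[\phi(M)]=\Big(1-\frac{\nu_c}\nu\Big)\phi(0)+\frac{\nu_c}\nu\,\phi(M_c).\tag{11}$$

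*Proof.* Write the maximum over $M$ as a maximum over probability measures $\rho$ on $[0,1]$. The minimax theorem turns (10) into
$$I(t\phi)=\max_\rho\Big[\rho(g+t\phi)-\frac{h^2}{2\beta\nu^2\rho(M^2)}\Big].$$
By compactness, the right derivative at $t=0$ is the largest value of $\rho(\phi)$ among the maximizers at $t=0$. Each such $\rho$ forms a saddle point with $\lambda_*$. It is therefore supported on the maximizers in (3) at $\lambda_*$, and satisfies $\beta\lambda_*\rho(M^2)=h/\nu$. Both claims follow, using (4) for the second. ∎

## 4. The ergodic and retrieval regions

### 4.1 A tricritical line

**Theorem 6.** *If $T\ge1+\sqrt\alpha$, then along the full sequence*
$$g(M)=s(M)-\frac\alpha2\log\big(1-\beta(1-M^2)\big).\tag{12}$$

1. *If $T\ge1+\sqrt{3\alpha}$, then $\lambda_c^2=T+\alpha T/(T-1)$, $M_c=0$ and $\nu_c=\infty$.*
2. *If $1+\sqrt\alpha\le T<1+\sqrt{3\alpha}$, then $0<M_c<1$, $\nu_c<\infty$, and (11) holds for all $\nu\ge\nu_c$.*

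*Proof.* Formula (12) is derived in Appendix B. With $w=M^2$, it gives $\lambda_c^2=T\inf_{0<w\le1}k(w)/w$, where
$$k(w)=\sum_{j\ge1}\frac{w^j}{j(2j-1)}+\alpha\log\Big(1+\frac w{T-1}\Big).$$
Here $k'''>0$, $k'(1^-)=\infty$ and $k''(0)=\frac13-\alpha/(T-1)^2$. The derivative of $k/w$ has the sign of $wk'-k$, which vanishes at $0$ and has derivative $wk''$.

If $k''(0)\ge0$, then $k/w$ increases strictly from $k'(0)=1+\alpha/(T-1)$. Otherwise it first decreases and then increases, and it has a unique minimizer in $(0,1)$. ∎

### 4.2 Recovery of retrieval

For $\beta>1$, let $m_*=m_*(\beta)$ be the positive root of $m_*=\tanh\beta m_*$. Let $A_0(\beta)=s(m_*)+\beta m_*^2/2$ be the Curie–Weiss pressure. Keeping a single pattern shows that $A\ge A_0(\beta)$. Fix $0<\varepsilon<m_*/4$ and define the recall event
$$\mathcal R=\{\max\nolimits_\mu|m_\mu|\ge m_*-\varepsilon\}.$$

**Theorem 7.** *Let $\beta>1$. There is $\alpha_0(\beta,\varepsilon)>0$ such that the following hold for $\alpha<\alpha_0$ and all $h>0$.*

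1. *$|\lambda_c-1|<\varepsilon$ and $|M_c-m_*|<\varepsilon$. In particular $\nu_c$ is finite, and $\nu_c\to h/(\beta m_*^2)$ as $\alpha\to0$.*
2. *For every $\nu>0$,*
$$[\mathbf 1_{\mathcal R}]=\Big(1-\frac{\nu_c}{\nu}\Big)_+ .$$
3. *If $\nu\ge\nu_c$, then for every fixed $\mu$, $N^{-1}\log\omega(|m_\mu|\ge m_*-\varepsilon)\to0$ in $\mathbb Q$-probability.*

We need a version of the localization theorem of Bovier, Gayrard and Picco [19], in which $\mathbf 1$ acts as an additional pattern. Put $\hat m=(M(\sigma),m_1,\dots,m_P)$, with coordinate vectors $e_0,\dots,e_P$. A proof is included in Appendix B.

**Lemma 8.** *Fix $\delta>0$ and a compact $J\subset(1,\infty)$. There is $c>0$ with the following property. For every $\varepsilon'>0$, all sufficiently small $\alpha$ and each $\tilde\beta\in J$, with $\mathbb P$-probability tending to one,*
$$N^{-1}\log\sum_\sigma e^{\tilde\beta N|\hat m|^2/2}\le A_0(\tilde\beta)+\varepsilon'.$$
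*The bound improves to $A_0(\tilde\beta)-c$ if the sum is restricted to $\hat m$ at distance at least $\delta$ from all $\pm m_*(\tilde\beta)e_\mu$.*

*Proof of Theorem 7.* Since $\beta(1-m_*^2)<1$, we can fix $\delta<\varepsilon/2$ such that $v:=1-m_*^2+2\delta<1/\beta$.

**The transition is of first order.** If $m_\mu\ge m_*-\delta$, then $|\sigma-m_*\xi^\mu|^2\le Nv$. Flipping a spin together with the corresponding row of $\xi$ preserves $m$ and the joint quenched law of $(\xi,\sigma)$. Averaging over such flips, Hoeffding's inequality gives
$$\mathbb E\,\omega\big(m_\mu\ge m_*-\delta,\ |M(\sigma)-m_*b_\mu|\ge r\big)\le2e^{-Nr^2/(2v)}.$$
Under $\mathbb P$ we have $\max_\mu|b_\mu|\to0$. So, with high probability, the part of $\Omega_M$ where some $|m_\mu|\ge m_*-\delta$ has Gibbs weight at most $e^{-NM^2/(2v)+o(N)}$.

When $\big||M|-m_*\big|\ge\delta$, the rest of $\Omega_M$ is covered by the second bound of Lemma 8. For $G(M)=g(M)+\beta M^2/2$ and such $M$, inequality (2) then gives
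$$G(M)\le\max\Big\{A_0(\beta)-c,\ A-\frac{1-\beta v}{2v}M^2\Big\}\le A-c_1M^2,\tag{13}$$
with $c_1>0$ independent of $\alpha$. For all $M$, including $M=0$, we have $G(M)\le A_0(\beta)+\varepsilon'$. Also $G(m_*)\ge A_0(\beta)$, because $g\ge s$.

The ratio in (3) equals $1+2(A-G(M))/(\beta M^2)$. It is at least $1+2c_1/\beta$ in the range of (13), at least $1-C\varepsilon'$ elsewhere, and at most $1+C\varepsilon'$ at $m_*$. Taking $\varepsilon'$ small proves the first claim, with $M_c>m_*-\delta$.

Let $\Phi^\circ$ be the maximum in (3) restricted to $|M|\le m_*-\delta$. From (13) and $M_c>m_*-\delta$ we obtain
$$\Phi^\circ=A\ \text{ in a neighbourhood of }\lambda_c,\qquad \Phi^\circ<\Phi\ \text{ on }(\lambda_c,\infty).\tag{14}$$

**Memories survive.** Take $M\in\{0,1/N\}$, $L=0$ and $\tau=m_*-\varepsilon/2$. By Lemma 8, the terms of $Z_M$ omitted from $Z_M^\tau$ have pressure at most $A_0(\beta)-c<A$. Proposition 4 therefore applies with $a=A$. For large $N$, we have $V_\mu\ge\beta\varepsilon^2/9$ whenever $|m_\mu|<m_*-\varepsilon$.

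If $\nu\ge\nu_c$, then $N^{-1}\log Z\to A$ under $\mathbb Q$. By (5), the nonpositive variables $N^{-1}\log\omega(e^{-NV_\mu})$ then have an arbitrarily small average over $B$. They are exchangeable under $\mathbb Q$, so each tends to zero in probability. This proves the third claim.

**The weight of recall.** For $0<t\le\beta\varepsilon^2/9$ we have $t\mathbf 1_{\mathcal R}\ge t-V_\mu$, and also $Z_{t\mathbf 1_{\mathcal R}}\ge Z$. Hence (5) shows that (6) holds for $O=t\mathbf 1_{\mathcal R}$ with $\Xi=\max\{\Phi,A+t\}$. For the matching bound, we claim that for small $t$
$$N^{-1}\mathbb E\log Z_{t\mathbf 1_{\mathcal R}}(\xi')\le\max\{\Phi(\lambda),\,t+\Phi^\circ(\lambda)\}+o(1).\tag{15}$$

In view of (9), only configurations in $\mathcal R(\xi')$ with $|M|>m_*-\delta$ need attention. By (8), with high probability they all have an index $\mu$ for which $|z_\mu|/\sqrt N$ and $|m_\mu|$, computed with $\xi$, are at least $m_*/2$. There are two cases.

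- Since $|z_\mu|^2\le N(1-M^2)$, their pressure is at most $A+\beta\lambda^2(1-m_*^2/4)/2$. This is below $\Phi(\lambda)-1$ once $\lambda\ge\lambda_1$, for some $\lambda_1(\beta)>1$.
- For $\lambda\le\lambda_1$, put $\tilde\beta=\beta\max\{1,\lambda^2\}$, so that $A_0(\tilde\beta)\le\Phi(\lambda)$. As $|\mathbf b|^2\to\alpha$ under $\mathbb P$, the exponent given by (9) is at most $\tilde\beta N|\hat m|^2/2+CN\sqrt\alpha$. Two coordinates of $\hat m$ exceed $\delta$ in modulus. Lemma 8 with $J=[\beta,\beta\lambda_1^2]$ bounds the pressure by $\Phi(\lambda)-c/2$ for small $\alpha$.

This proves (15).

If $\nu<\nu_c$, use (7), (14) and (15) at $\lambda_*>\lambda_c$. For small $t$ they give $I_N(t\mathbf 1_{\mathcal R})\to I(0)$.

If $\nu\ge\nu_c$, the infimum in (6) is attained at the point $\lambda_t$ where $\Phi(\lambda_t)=A+t$. By (4), $\lambda_t=\lambda_c+t\nu_c/h+o(t)$. By (14) and (15), the bound (7) at $\lambda_t$ matches (6) for small $t$. Thus
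$$\lim_N I_N(t\mathbf 1_{\mathcal R})-I(0)=t-\frac h\nu(\lambda_t-\lambda_c)=t\Big(1-\frac{\nu_c}\nu\Big)+o(t).\qquad∎$$

**Remark 2.** In terms of the slow temperature, the small-load threshold reads $|\beta'|\approx h\sqrt P/m_*^2$. A finite network at very low $T$ can exceed this value even with $n=-1$, so Theorem 2 does not conflict with simulations at such parameters.

## 5. Conclusions and outlooks

At the scale $n=-\nu\sqrt P$, partial annealing penalizes a bias only through its effect on the neuronal free energy. A subcritical bias has no such effect at leading order, so the *a priori* law pushes the bias up to the critical value. If the transition is continuous, this value is approached as $\nu\to\infty$. If it is of first order, the bias locks there at finite $\nu$, and stronger annealing shifts weight between the coexisting phases.

The weights of the phases have been determined as quasi-averages. Without a source we have proved coexistence only to exponential accuracy. Convergence of $g_N$ along the full sequence is proved only for $T\ge1+\sqrt\alpha$. We expect the transition to be of first order for all $T<1+\sqrt{3\alpha}$, but have established this only in the regions of Theorems 6 and 7. Finally, our results concern equilibrium and the recall of the annealed patterns. Whether the slow dynamics of [6], run with a biased prior, reaches this state is open.

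## Appendix A. Proof of Proposition 4

We bound the free energy from below by convex functions with Lipschitz constants of order one. That many nearly orthogonal states improve concentration is an idea of Subag [16], used at speed $N^2$ by Huang and Sellke [10]. Steps 2 and 3 adapt Latała's argument [18, §1.4] and Chatterjee's proof of disorder chaos [17]. The separation of condensed patterns in Step 1 is in the spirit of [12,13].

Fix $\delta\in(0,1/2)$, let $B=\{1,\dots,\lceil\delta P\rceil\}$, and write $X=(\xi^\mu)_{\mu\notin B}$. We shall choose $K$ large depending on $\delta$, and then $\kappa$ small depending on both. Constants $C$ depend only on $\alpha,\beta,L$, while $C_K$ may also depend on $K$. The definitions of $x$ and $z$ extend to all of $\Omega$, with $M$ fixed. Then $|x|\le2$ on $\Omega$ and $|x|\le1$ on $\Omega_M$.

**Step 1: condensed patterns become a field.** Choose an even smooth $u$ with $0\le u''\le\beta$, equal to $\beta t^2/2$ on $[-K,K]$ and affine for $t\ge K+1$. Then $0\le u(t)\le\beta t^2/2$ and $|u'(t)|\le\beta|t|$.

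Given a term of $Z_M^\tau$, set $y_\mu=0$ if $|z_\mu|\le K$. Otherwise let $y_\mu$ be $z_\mu$ rounded to an integer away from zero. On $\mathcal K$, for large $N$, $y$ belongs to the deterministic set $\mathcal Y$ of integer vectors such that $|y|^2\le4C_0^2N$, $\max|y_\mu|\ge\tau\sqrt N$, and all nonzero entries have modulus at least $K$.

These vectors have at most $CN/K^2$ nonzero entries, and $\ell^1$ norm at most $j=\lceil CN/K\rceil$. Thus $|\mathcal Y|\le2^j\binom{P+j}{j}$, whose exponential rate vanishes as $K\to\infty$. On $\mathcal K$,
$$Z_M^\tau\le e^{CN/K^2}\sum_{y\in\mathcal Y}W_y,\qquad W_y=\sum_{\sigma\in\Omega_M}\exp\Big(\sum_{\mu:\,y_\mu=0}u(z_\mu)+\beta y\cdot z-\frac\beta2|y|^2\Big).$$
Each $\log W_y$ satisfies (1) with constants independent of $K$. For large $K$, a union bound and the hypothesis give a deterministic $y\in\mathcal Y$ with $\mathbb E\log W_y\ge N(a-C\delta)$. By permutation symmetry we may assume that $y$ is supported in $B$.

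Now delete the terms $u(z_\mu)$ with $\mu\in B$. By Jensen's inequality, the loss is at most their expected Gibbs average. By exchangeability this is at most $C\delta\,\mathbb E\|\xi\|^2\le C\delta N$. With $\eta=\beta\xi y$, we get
$$\mathbb E\log\sum_{\sigma\in\Omega_M}\exp\Big(\sum_{\mu\notin B}u(\xi^\mu\cdot x)+\eta\cdot x\Big)\ge N(a-C\delta)+\frac\beta2|y|^2.\tag{16}$$
The field $\eta$ has i.i.d. coordinates, is independent of $X$, and satisfies $\mathbb E|\eta|^2\le CN^2$. Denote the Gibbs measure in (16) by $\omega_{X,\eta}$.

**Step 2: two systems sharing few patterns.** Consider two copies of this system with independent fields. Each of the first $j$ columns of $X$ is common to both, independently with probability $q$. All other columns are independent. Let $R=x\cdot x'$ be the overlap of one sample from each, and put $\Gamma_j(\theta)=\mathbb E\langle e^{\theta NR^2}\rangle_j$ for $\theta\ge0$.

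For $j=0$, permutation symmetry makes the two samples independent and uniform on $\Omega_M$. Since $\sqrt NR=2\sum_{i:\sigma_i=1}x_i'$, Hoeffding's bound for sampling without replacement gives $\mathbb Ee^{t\sqrt NR}\le e^{2t^2}$. Hence $\Gamma_0(1/16)\le\sqrt2$.

Let $\varpi,\varpi'$ be the two Gibbs measures with column $j$ removed. Inserting a column $w$ multiplies $\varpi(\sigma)$ by
$$f_\sigma(w)=\frac{E_\sigma(w)}{\sum_{\tilde\sigma}\varpi(\tilde\sigma)E_{\tilde\sigma}(w)},\qquad E_\sigma(w)=e^{u(w\cdot x)}\ge1 .$$
Let $f^*_{\sigma'}$ be the corresponding factor for $\varpi'$. As $u$ is Lipschitz, each fixed moment of $E_\sigma(w)$ is at most $C_K$. Jensen's inequality then gives $\mathbb E_wf_\sigma\ge1/C_K$.

The function $f_\sigma$ is even in $w$. Its partial derivatives of order $r\le3$ are bounded by $C_KE_\sigma N^{-r/2}$, and direct differentiation gives
$$\pm\nabla^2f_\sigma\preceq C_KQ_\sigma,\qquad Q_\sigma=E_\sigma\Big[xx^{\mathsf T}+\sum_{\tilde\sigma}\varpi(\tilde\sigma)E_{\tilde\sigma}\,\tilde x\tilde x^{\mathsf T}\Big].$$

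Let $\psi(t)=\mathbb E f_\sigma(w)f^*_{\sigma'}(w')$, where $w,w'$ are sign vectors with coordinatewise correlation $t$. The Fourier–Walsh expansion gives $\psi'(0)=0$, by evenness, and
$$\psi''(t)=\sum_{i\ne l}\mathbb E\big[\mathsf D_i\mathsf D_lf_\sigma(w)\,\mathsf D_i\mathsf D_lf^*_{\sigma'}(w')\big].$$
Here $\mathsf D_i$ is half the difference between the values at $w_i=\pm1$. Each $\mathsf D_i\mathsf D_lf$ is the average of $\partial_i\partial_lf$ over a square. Replacing it by $\partial_i\partial_lf(w)$ and adding the terms $i=l$ therefore changes the sum by at most $C_KN^{-1/2}$.

If $\pm H\preceq Q$ and $\pm H'\preceq Q'$, then $\operatorname{tr}HH'\le\operatorname{tr}QQ'$. Integrating twice in $t$, we obtain
$$\psi(1)-\psi(0)\le C_K\Big(N^{-1/2}+\mathbb E_{\tilde\sigma\sim\varpi,\tilde\sigma'\sim\varpi'}\big[(x\cdot x')^2+(x\cdot\tilde x')^2+(\tilde x\cdot x')^2+(\tilde x\cdot\tilde x')^2\big]\Big).$$

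Multiply by $qe^{\theta NR^2}$ and average over $(\sigma,\sigma')\sim\varpi\otimes\varpi'$ and the remaining disorder. The left side becomes $\Gamma_j(\theta)-\Gamma_{j-1}(\theta)$. The four overlaps have the same law, so Hölder's inequality, applied termwise to the exponential series, lets us replace each square by $R^2$. Using $\mathbb E_wf_\sigma\ge1/C_K$ to reinsert independent columns,
$$\Gamma_j(\theta)\le\mathbb E\big\langle e^{\theta NR^2}\big(1+C_KqR^2+C_KN^{-1/2}\big)\big\rangle_{j-1}\le e^{C_K/\sqrt N}\,\Gamma_{j-1}(\theta+C_Kq/N).$$
Fix $q=q_0\in(0,1/4]$ with $C_Kq_0P/N\le1/32$, and iterate over all columns. This yields
$$\mathbb E\langle e^{NR^2/32}\rangle\le e^{C_K\sqrt N}.\tag{17}$$

**Step 3: a trial measure that avoids small subspaces.** Let $k=\lceil\kappa N\rceil$. Let $\varphi(q)=\mathbb E\langle R^{2k}\rangle$ when every column is shared with probability $q$. The Efron–Stein decomposition of the tensor-valued function $X\mapsto\mathbb E_\eta\omega_{X,\eta}(x^{\otimes2k})$ gives $\varphi(q)=\sum_dc_dq^d$, with $c_d\ge0$ and $\sum_dc_d\le1$.

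Write $(1-\delta)^2=q_0^\gamma$, where $\gamma\in(0,1)$. Hölder's inequality and (17) give
$$\varphi\big((1-\delta)^2\big)\le\varphi(q_0)^\gamma\le\big[e^{C_K\sqrt N}(32k/N)^k\big]^\gamma .$$
Obtain $X^\delta$ from $X$ by resampling each column with probability $\delta$, and define
$$\rho_\eta=\mathbb E[\omega_{X^\delta,\eta}\mid X,\eta],\qquad\rho=\mathbb E_\eta\rho_\eta,\qquad\Theta=\rho(x^{\otimes2k}).$$
Then $\mathbb E|\Theta|^2=\varphi((1-\delta)^2)$.

Every unit vector $e$ satisfies $\rho((e\cdot x)^{2k})\le|\Theta|$. The unit sphere of a $k$-dimensional subspace $\mathcal V$ has a $1/2$-net of at most $5^k$ points, so $\rho(|\Pi_{\mathcal V}x|^{2k})\le20^k|\Theta|$. Therefore
$$\Delta:=\max_{\dim\mathcal V=k}\rho(|\Pi_{\mathcal V}x|^2)\le20\,|\Theta|^{1/k},\qquad\mathbb E\Delta\le20(32\kappa)^{\gamma/2}+o(1).$$
Choose $\kappa$ so that $\mathbb E\Delta\le\delta^4$ for large $N$.

The measures $\rho_\eta$ are nearly optimal. Indeed, the entropy $S$ is concave, $\beta t^2/2\ge u(t)\ge0$, and the set of resampled columns is independent of $X^\delta$. Discarding those columns thus loses a fraction $\delta$ of the mean energy, and (16) implies
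$$\mathbb E\Big[S(\rho_\eta)+\rho_\eta\Big(\frac\beta2|X^{\mathsf T}x|^2+\eta\cdot x\Big)\Big]\ge N(a-C\delta)+\frac\beta2|y|^2.\tag{18}$$

**Step 4: concentration in $X$.** Consider all families $(\varrho_\eta)$ of probability measures on $\Omega$, and all matrices $\Sigma$, satisfying
$$\mathbb E_\eta\varrho_\eta(x)=0,\qquad0\preceq\Sigma\preceq\mathbb E_\eta\varrho_\eta(xx^{\mathsf T}),\qquad\|\Sigma\|\le4/k .$$
These constraints do not involve $X$. Taking the supremum over them, define
$$\Lambda(X)=\sup\Big\{\frac\beta2\operatorname{tr}(X^{\mathsf T}\Sigma X)+\mathbb E_\eta\Big[S(\varrho_\eta)+\varrho_\eta\big(\eta\cdot x-LN|M(\sigma)-M|\big)\Big]\Big\}.$$
This function is convex. On matrices with entries in $[-1,1]$, its Lipschitz constant is at most $4\beta\sqrt{NP}/k\le C/\kappa$.

To bound its mean we make $\rho_\eta$ admissible. Independently for each $i$, overwrite $\sigma_i$ by $\operatorname{sign}(M-\rho(\sigma_i))$, with the probability that makes its overall mean equal to $M$. The expected fraction of changed spins is
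$$d=\frac1{2N}\sum_i|\rho(\sigma_i)-M|\le|\rho(x)|\le\sqrt\Delta,$$
and $x$ moves by $4d$ in mean square. Let $\varrho_\eta$ be the resulting measures.

The matrix $\mathbb E_\eta\varrho_\eta(xx^{\mathsf T})$ has trace at most $4$. Deleting its $k$ largest eigenvalues gives an admissible $\Sigma$, and the deleted trace is at most $2\Delta+8d$. Compared with the expression in (18), the losses are at most:

- $2N\sqrt d$ in entropy, by Fano's inequality;
- $CN\sqrt d$ in the field term;
- $2LNd$ from the penalty;
- $C\|X\|^2(\sqrt d+\Delta)$ in energy.

Their sum is at most $C(N+\|X\|^2)\Delta^{1/4}$, whose mean is at most $C\delta N$. By (T2), with probability at least $1-e^{-cN^2}$,
$$\Lambda(X)\ge N(a-C\delta)+\frac\beta2|y|^2.\tag{19}$$

Define
$$\Psi(X,\ell)=\log\sum_{\sigma\in\Omega}\exp\Big(\frac\beta2|X^{\mathsf T}x|^2+\ell\cdot x-LN|M(\sigma)-M|\Big).$$
The trial measures are exactly centred, so the Gibbs variational principle gives
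$$\mathbb E_\eta\Psi(X,\eta+\ell)\ge\Lambda(X)\qquad\text{for every }\ell\in\mathbb R^N.\tag{20}$$

**Step 5: concentration in the remaining patterns.** Let $\pi$ be a uniform signed permutation of the coordinates in $B$. For fixed $X$ and $\ell$, the function
$$\xi_B\mapsto\mathbb E_\pi\Psi(X,\beta\xi_B\pi y+\ell)$$
is convex, and its mean is the left side of (20). Since $\Psi(X,\cdot)$ is $2$-Lipschitz and $\mathbb E_\pi[\pi y(\pi y)^{\mathsf T}]=|y|^2\,\mathrm{Id}/|B|$, its Lipschitz constant is at most $2\beta|y|/\sqrt{|B|}\le C/\sqrt\delta$. By (T2), it is at least $\Lambda(X)-\delta N$ outside an event of probability $e^{-cN^2}$.

The vector $N\xi\mathbf b$ has integer entries bounded by $NP$, so it takes at most $e^{CN\log N}$ values. A union bound therefore permits the disorder-dependent choice $\ell=\beta M\sqrt N\,\xi\mathbf b$. For this choice,
$$\frac{\beta N}2|m|^2=\frac\beta2|X^{\mathsf T}x|^2+(\beta\xi_B\pi y+\ell)\cdot x-\frac\beta2|y|^2+\frac\beta2|z_B-\pi y|^2+\frac{\beta N}2M^2|\mathbf b|^2 .$$

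Fix an index at which $|y_\mu|$ is largest, and let $\mu$ be its image under $\pi$. Then $\mu$ is uniform in $B$ and, as $z_\mu=\sqrt N(m_\mu-Mb_\mu)$,
$$|z_B-\pi y|^2\ge N\big(\tau-|m_\mu-Mb_\mu|\big)_+^2 .$$
Insert these two relations in the sum in (5), average over $\pi$, and use (19). This gives (5) with $C\delta$ in place of $\varepsilon$. ∎

## Appendix B. Quenched computations

**Proof of Lemma 1.** Flipping the first $d$ negative spins maps $\Omega_M$ into $\Omega_{M+2d/N}$. The map is at most $\binom Nd$-to-one and moves the centred vector $x$ by at most $2\sqrt{d/N}$. With the reverse map and (T1), this gives $|g_N(M)-g_N(M')|\le C|M-M'|^{1/2}$, and hence compactness. Evenness, $g(1)=0$ and $g\ge s$ are immediate.

In each column $\mu$, flip $N|b_\mu|$ uniformly chosen entries of the majority sign. The resulting matrix $\tilde\xi$ again has law $\mathbb P$, and
$$\frac12\big(\xi^\mu+\mathbb E[\tilde\xi^\mu\mid\xi]\big)=\frac{\xi^\mu-b_\mu\mathbf 1}{1+|b_\mu|}.$$
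On $\Omega_M$ we have $(\xi^\mu-b_\mu\mathbf 1)\cdot\sigma=\sqrt Nz_\mu$. The function $\xi\mapsto\log(Z\omega(\Omega_M))$ is convex, so Jensen's inequality gives (2). The denominators cost at most $\beta\,\mathbb E[\max_\mu|b_\mu|\,\|\xi\|^2]=o(N)$.

Gauge symmetry gives $\mathbb E\omega(\Omega_M)=2^{-N}|\Omega_M|\le e^{-NM^2/2}$. With (2), this yields $g(M)\le A-M^2/2$. It also shows that $\omega(|M(\sigma)|\le\varepsilon)\to1$. On that set, $N|m|^2$ and $|z|^2$ differ by at most $2\varepsilon\|\xi\|^2$. Hence (1) gives $A\le\max_{|M|\le\varepsilon}g(M)+C\varepsilon$, and so $g(0)=A$. ∎

**Proof of (12).** Put $\chi=1/(1-\beta(1-M^2))$. With $y$ a standard Gaussian vector in $\mathbb R^P$,
$$Z_M=\sum_{\sigma\in\Omega_M}\mathbb E_y\,e^{\sqrt\beta\,x\cdot\xi y}.$$
The inequality $\log\cosh t\le t^2/2$ gives $\mathbb EZ_M\le|\Omega_M|\chi^{P/2}$, which is the upper bound.

Let $W\le Z_M$ be the same expression restricted to $|y|^2\le P\chi$ and $\sum_\mu y_\mu^4\le4P\chi^2$. Under the Gaussian law of variance $\chi$, this set has probability tending to $1/2$. Since $\log\cosh t\ge t^2/2-t^4/12$ and $\sum_ix_i^4\le16/N$, we get $\mathbb EW\ge c|\Omega_M|\chi^{P/2}$.

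In the second moment, drop the restriction on one Gaussian vector and integrate it out. This gives
$$\frac{\mathbb EW^2}{(\mathbb EW)^2}\le C\,\mathbb E\exp\Big(\frac12P\beta^2\chi^2R^2\Big),$$
where $R=x\cdot x'$ for independent uniform points of $\Omega_M$. When $R=r$, their joint empirical law is at $\ell^1$ distance $|r|$ from the product of its marginals. The method of types and Pinsker's inequality bound the probability of this event by $N^Ce^{-Nr^2/2}$.

For $T\ge1+\sqrt\alpha$ we have $\alpha\beta^2\chi^2\le1$, so the ratio is $e^{o(N)}$. By the Paley–Zygmund inequality, $Z_M\ge\mathbb EW/2$ with probability $e^{-o(N)}$. The concentration bound (1) turns this into the matching lower bound on $g_N$. ∎

**Proof of Lemma 8.** Write $\beta$ for $\tilde\beta$. Constants are uniform over $J$ and $\alpha\le1$. On $\mathcal K$ we have $|\hat m|\le C$. Cover this ball by a $\zeta$-net with at most $(C/\zeta)^{P+1}$ points. The configurations with $|\hat m-\mathbf a|\le\zeta$ contribute at most
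$$e^{\beta N(\zeta^2-|\mathbf a|^2)/2}\prod_i2\cosh\Big(\beta a_0+\beta\sum_{\mu\ge1}a_\mu\xi_i^\mu\Big).$$
The logarithm of this expression is convex and $C\sqrt N$-Lipschitz in $\xi$. Its mean is $N(\mathbb Ef(Y)+\beta\zeta^2/2)$, where $Y=\sum_{\mu\ge0}a_\mu\epsilon_\mu$ with independent fair signs $\epsilon_\mu$, and
$$f(t)=\log2\cosh\beta t-\beta t^2/2\le A_0(\beta)-c(|t|-m_*)^2 .$$
For fixed $\zeta$ and small $\alpha$, (T2) and a union bound keep all these logarithms within $\zeta N$ of their means. The net also has at most $e^{\zeta N}$ points. This proves the first bound.

For the second, the Cauchy–Schwarz and Khintchine inequalities give
$$C\big(\mathbb E(|Y|-m_*)^2\big)^{1/2}\ge\mathbb E(Y^2-m_*^2)^2\ge(|\mathbf a|^2-m_*^2)^2+2|\mathbf a|^2\Big(|\mathbf a|^2-\max_\mu a_\mu^2\Big).$$
The right side is at least $c(\delta)>0$ when $\mathbf a$ is at distance at least $\delta/2$ from every $\pm m_*e_\mu$. Taking $\zeta$ small completes the proof. ∎
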